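# Null Controllability of an Interconnected SDE – Parabolic PDE System: Two Sharp Spectral Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a linear Stochastic Differential Equation (SDE) with multiplicative noise can be steered exactly to zero through a heat equation. The SDE has constant coefficients, one input and one Wiener process. Its input is the temperature at the insulated end of a rod that is heated at the other end. We prove that, from a nonzero initial state, no adapted control of almost surely finite energy reaches zero at a given time with positive probability, unless the noise vanishes along every trajectory from that state. This follows from a classification of all actuators with transfer function $\prod(1+s/\lambda_n)^{-1}$, where $\lambda_n>0$ is nondecreasing and $\sum1/\lambda_n<\infty$. Consider an accessible SDE of any dimension with nontrivial noise. If the noise is triangular in the controllability basis and does not involve the input, almost sure null controllability holds if and only if $\sum n/(\lambda_n\log n)<\infty$. In every other case it holds if and only if $\sum n/\lambda_n<\infty$. The heat equation misses both conditions, the first only by a $\log\log$ divergence. A rod whose heat capacity is the Cantor measure satisfies both.

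## I. Introduction

Velho, Auriol, Boussaada and Bonalli [1] introduced a cascade in which a boundary-controlled heat equation drives a linear SDE with state- and input-dependent noise. They solved a regularized linear-quadratic problem for it by spectral approximation. Gamrani and Auriol [2] extended the optimal control problem to nonlinear dynamics and criteria. The purpose in [1] is to make the SDE state small, which raises the question of whether it can be made exactly zero.

For hyperbolic actuators, the transport delay leaves an incompressible variance under additive noise [3], [4]. The heat equation has no such delay. It is null controllable in any time, and in the moment method this rests on the Müntz condition $\sum1/\lambda_n<\infty$ on its eigenvalues [5]. Its boundary trace can also follow prescribed Gevrey signals [6], [7] and approximate rougher ones [8].

Directly actuated SDEs are well understood for controls of finite mean energy. Approximate controllability was characterized in [9], [10], and Lü and Wang [11] recently proved that it is equivalent to exact null controllability. When the noise acts inside a parabolic equation, both positive results [12] and a counterexample [13] are known. These works do not cover the cascade of [1], where the noise sits in the finite-dimensional part and must be answered through the diffusion.

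We show that null controllability of this cascade is decided by two series, both more demanding than the Müntz series. To our knowledge, neither criterion has appeared before. The results concern constant coefficients, one input and one Wiener process.

1. For every actuator with transfer function $\prod(1+s/\lambda_n)^{-1}$ and every accessible SDE with nontrivial noise, we give a necessary and sufficient condition for null controllability. The nondecreasing sequence $(\lambda_n)$ need not satisfy any gap or regularity assumption.
2. We prove a zero–one alternative for these systems. Either every initial state can be brought to rest almost surely in any time, or no nonzero SDE state can reach zero with positive probability. The heat equation always falls on the second side.

The following heuristic explains the two series. At precision $e^{-N}$, the actuator behaves like a delay of length $N/\lambda_N$. During one delay the state can shrink by a power of $N$ if the noise is triangular, and only by a constant factor otherwise. Passing from $e^{-N}$ to $e^{-2N}$ thus takes $N/\log N$ delays in the first case and $N$ delays in the second. These durations must be summable over dyadic $N$.

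Our construction uses a time iteration in the spirit of Lebeau and Robbiano [14], flat outputs [6], [7], and infinite convolutions of box functions [15, Sec. 1.3]. The idea of steering with the noise itself goes back at least to Dudley [16]. Ranade and Sahai [17] studied how the attainable contraction per step depends on the moment used to measure it.

Section II states the problem and the results. Section III reduces the design to a directly actuated problem, and Section IV builds the controller. Section V proves the obstruction, and Section VI gives examples.

## II. Problem Formulation

### A. Notations

The filtration $(\mathcal F_t)$ satisfies the usual conditions, and $W$ is a scalar $(\mathcal F_t)$-Wiener process. We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|$ for the $L^2$ norm in time, and $\|\cdot\|_p$ for the $L^p(\Omega)$ norm. In convolutions, functions are extended by zero. The letter $N$ always denotes a power of two, $N\ge2$, and $\sum_N$ runs over such values. Constants $K$ may change from line to line and never depend on $N$.

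We use two classical inequalities. For a polynomial $Q$ of degree less than $N$ on $[0,h]$, the Markov and Nikolskii inequalities [18] give
$$\sup|Q^{(i)}|\le(2N^2/h)^i\,Nh^{-1/2}\,\|Q\|.\tag{1}$$
For a nonzero polynomial $F$ of degree at most $m$ in finitely many Gaussian variables, the Carbery–Wright inequality [19, Thm. 8] gives
$$\mathbb P(|F|\le\delta\|F\|_2)\le Km\,\delta^{1/m},\qquad\delta>0,\tag{2}$$
with $K$ universal. By $L^2$ approximation, (2) extends to sums of Wiener chaoses of order at most $m$.

### B. Control system

The system of [1] consists of the heat equation
$$u_t=u_{xx}+cu,\qquad u_x(t,0)=0,\qquad u_x(t,1)=U(t),\tag{3}$$
with $u(0,\cdot)\in H^1(0,1)$, and of the SDE
$$dX_t=(AX_t+By(t))\,dt+(CX_t+Dy(t))\,dW_t,\tag{4}$$
where $y(t)=u(t,0)$. Here $A,C\in\mathbb R^{d\times d}$, $B,D\in\mathbb R^d$, and the initial data are deterministic. A control $U$ is *admissible* if it is progressively measurable and almost surely locally square integrable.

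We replace (3) by a more general actuator. A *medium* is a sequence $0<\lambda_1\le\lambda_2\le\dots$ with $\sum1/\lambda_n<\infty$. Let $g$ be the density of a sum of independent exponential variables with rates $\lambda_n$. Its Laplace transform is $1/\mathcal P$, where $\mathcal P(s)=\prod_n(1+s/\lambda_n)$. The output of the medium is
$$y=y_0+g*U,\qquad y_0(t)=\sum_na_ne^{-\lambda_nt},\qquad\sum_n|a_n|<\infty.\tag{5}$$
The coefficients $a_n$ encode its initial state. Since $0\le g\le\lambda_1$, the output is continuous and adapted, so (4) has a unique continuous solution. We also have
$$|y_0^{(i)}(t)|\le K\,i!\,t^{-i},\qquad t>0,\ i\ge0.\tag{6}$$

The transfer function of (3) is $1/(\sqrt{s-c}\,\sinh\sqrt{s-c})$. Multiply $X$ and $y$ by $e^{-(c+1)t}$, and $U$ by $e^{-(c+1)t}/\sinh1$. Then (3) takes the form (5) with
$$\lambda_n=1+\pi^2(n-1)^2,$$
and $A$ becomes $A-(c+1)I$. This shift affects none of the conditions below.

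### C. Null controllability problem

Let $\mathcal R$ be the smallest subspace that contains $B$ and $D$ and is invariant under $A$ and $C$. The projection of $X$ on $\mathcal R^\perp$ solves a homogeneous linear SDE. Hence $X$ never vanishes if $X_0\notin\mathcal R$, and it stays in $\mathcal R$ otherwise. We may therefore restrict the system to $\mathcal R$. We call it *accessible* if $\mathcal R=\mathbb R^d$.

Set $V_0=\{0\}$ and $V_k=\operatorname{span}(B,\dots,A^{k-1}B)$. We call the noise *triangular* if $D=0$ and $CV_k\subset V_k$ for all $k$. Put $\alpha=1$ in this case and $\alpha=0$ otherwise, and define
$$S_\alpha=\sum_{n\ge2}\frac{n}{\lambda_n\log^\alpha n}.$$

**Theorem 1.** *Assume that (4) is accessible and $(C,D)\ne(0,0)$. Fix a medium, any initial data for (4)–(5), and $T>0$.*

*(i) If $S_\alpha=\infty$, then for every admissible control, $X$ vanishes on all of $[0,T]$ almost surely on the event $\{X_T=0\}$. In particular, $\mathbb P(X_T=0)=0$ whenever $X_0\neq0$.*

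*(ii) If $S_\alpha<\infty$, there is an admissible control, vanishing after $T$, such that almost surely $X_t=0$ and $y(t)=0$ for all $t\ge T$. It satisfies $\mathbb E\|U\|^q<\infty$, with $q=2$ if $\alpha=1$ and $q=1/2$ if $\alpha=0$.*

**Corollary 2.** *Consider the heat cascade (3)–(4) with arbitrary $A,B,C,D,c$, with $X_0\ne0$ and $T>0$. Some admissible control achieves $\mathbb P(X_T=0)>0$ if and only if $D=0$, $X_0\in V_d$ and $CV_d=\{0\}$.*

**Remark 3.** When $\alpha=0$, estimate (14) below shows that some initial states cannot be steered to zero with finite mean energy, whatever the medium. Under the assumptions of Theorem 1, null controllability with finite mean energy therefore holds exactly when the noise is triangular and $S_1<\infty$.

## III. Recasting into a Directly Actuated Problem

### A. Bringing the medium to rest

The first lemma is the flatness argument of [7], written for (5). We denote by $\mathcal P_m$ the product of the first $m$ factors of $\mathcal P$.

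**Lemma 4.** *Assume $\inf_n\lambda_nn^{-7/4}>0$ and let $\tau>0$. There is a bounded deterministic control supported in $[0,\tau]$ for which $y=0$ on $[\tau,\infty)$.*

*Proof.* Write $\mathcal P(s)=\sum c_ks^k$. The assumption gives $\log\mathcal P(r)\le Kr^{4/7}$ for $r>0$. Taking $r=k^{7/4}$ yields $0\le c_k\le K^k(k!)^{-7/4}$.

Let $\chi$ be a Gevrey function of order $3/2$, equal to $0$ on $(-\infty,\tau/2]$ and to $1$ on $[\tau,\infty)$. By (6), the function $f=-\chi y_0$ satisfies $\sup|f^{(k)}|\le K^{k+1}(k!)^{3/2}$. Hence $\mathcal P_m(\partial_t)f$ converges uniformly to $U=\sum c_kf^{(k)}$. For $t\ge\tau$ we have $U(t)=-\sum a_n\mathcal P(-\lambda_n)e^{-\lambda_nt}=0$.

Finally, $g*\mathcal P_m(\partial_t)f$ is the convolution of $f$ with a probability density of mean $\sum_{n>m}1/\lambda_n$, which tends to $0$. Thus $g*U=f$ and $y=(1-\chi)y_0$. ∎

### B. Short pulses

**Lemma 5.** *For each $N$ there are $h_N\ge N^{-2}$, a probability density $p_N$ and a function $w_N$, both supported in $[0,h_N]$, such that*
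$$g*w_N=p_N,\qquad\|w_N\|\le e^{3N}.$$
*Moreover $h_N\to0$, and $S_\alpha<\infty$ implies $\sum_NNh_N/\log^\alpha N<\infty$.*

*Proof.* Set $\theta_n=\min(1,n^2/N^2)$, $b_0=N^{-2}$ and $b_n=4\theta_n/\lambda_n$ for $n\ge1$. Let $p_N$ be the density of a sum of independent uniform variables on the intervals $[0,b_n]$, and let $h_N=\sum_{n\ge0}b_n$. Dominated convergence gives $h_N\to0$.

Write $\operatorname{sinc}t=\sin t/t$. The elementary bound $\operatorname{sinc}^2t\le(1+t^2/4)^{-1}$ gives, for real $\omega$,
$$|1+i\omega/\lambda_n|\,|\operatorname{sinc}(b_n\omega/2)|\le\theta_n^{-1}.$$
Since $\prod\theta_n^{-1}=(N^N/N!)^2\le e^{2N}$, the Fourier transform of $p_N$ satisfies
$$|\mathcal P(i\omega)\hat p_N(\omega)|\le e^{2N}|\operatorname{sinc}(b_0\omega/2)|.$$
By Plancherel's theorem and dominated convergence, $\mathcal P_m(\partial_t)p_N$ converges in $L^2$ to a function $w_N$ with $\|w_N\|\le Ne^{2N}$. This limit is supported in $[0,h_N]$ and satisfies $g*w_N=p_N$.

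The last assertion follows by exchanging the sums over $n$ and $N$, because
$$\sum_N\frac{\min(N,n^2/N)}{\log^\alpha N}\le\frac{Kn}{\log^\alpha(n+1)}.\qquad∎$$

The control $w_N*f$ thus produces the output $p_N*f$. Up to a mollification of width $h_N$, we can choose the input of the SDE freely.

### C. Contraction under direct actuation

Consider
$$dZ_t=(AZ_t+Bf_t)\,dt+(CZ_t+Df_t)\,dW_t,\qquad Z_0=x,\tag{7}$$
where $f$ is bounded and progressively measurable for the filtration of $W$. Define $\mathcal J_T(x)=\inf_f\mathbb E|Z_T|^{1/2}$. Any exponent below one would do here: it allows the noise to serve as an actuator.

**Proposition 6.** *If (7) is accessible, then $\mathcal J_T=0$ for $0<T\le1$.*

*Proof.* Let $\mathcal J=\sup_{0<T\le1}\mathcal J_T$. By linearity, $\mathcal J_T$ and $\mathcal J$ are even, subadditive, homogeneous of degree $1/2$, and bounded by $K|x|^{1/2}$. They are therefore Hölder continuous. The set $\mathcal V=\{\mathcal J=0\}$ is a subspace, and they are invariant under translation by $\mathcal V$.

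For $\varepsilon<T$ and any control, we have $\mathcal J_T(x)\le\mathbb E\mathcal J_{T-\varepsilon}(Z_\varepsilon)$. To see this, partition a large ball into finitely many small cells. Continue after time $\varepsilon$ with a nearly optimal control for the cell containing $Z_\varepsilon$, and with zero outside the ball. Consequently,
$$\mathcal J(x)\le\liminf_{\varepsilon\to0}\mathbb E\mathcal J(Z^\varepsilon_\varepsilon)\tag{8}$$
whenever $Z^\varepsilon$ starts from $x+v_\varepsilon$, with $v_\varepsilon\in\mathcal V$, and uses any control $f_\varepsilon$.

Put $I_\varepsilon=\int_0^\varepsilon W\,dW$. The uncontrolled solution from $v$, and the solution from $0$ with $f=1$, have the respective $L^2$ expansions at time $\varepsilon$
$$v+CvW_\varepsilon+\varepsilon Av+C^2vI_\varepsilon+O(\varepsilon^{3/2}),\qquad DW_\varepsilon+\varepsilon B+CDI_\varepsilon+O(\varepsilon^{3/2}).$$
The variable $\nu=W_\varepsilon/\sqrt\varepsilon$ is standard Gaussian, so $\mathbb E|1+\beta\nu|^{1/2}=1-\beta^2/8+o(\beta^2)$. Fix $\beta>0$ such that this number, denoted $\kappa$, is less than $1$. We apply (8) four times.

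1. Take $x=D$, $v_\varepsilon=0$ and $f_\varepsilon=\beta/\sqrt\varepsilon$. Then $Z^\varepsilon_\varepsilon=(1+\beta\nu)D+O(\sqrt\varepsilon)$. Hence $\mathcal J(D)\le\kappa\mathcal J(D)$, and $D\in\mathcal V$.
2. For $v\in\mathcal V$, take $x=Cv$, $v_\varepsilon=\beta v/\sqrt\varepsilon$ and $f_\varepsilon=0$. Then $Z^\varepsilon_\varepsilon=v_\varepsilon+(1+\beta\nu)Cv+O(\sqrt\varepsilon)$, so $Cv\in\mathcal V$.
3. For $v\in\mathcal V$, take $x=Av$, $v_\varepsilon=-v/\varepsilon$ and $f_\varepsilon=0$. By step 2, $Z^\varepsilon_\varepsilon\in\mathcal V+O(\sqrt\varepsilon)$, so $Av\in\mathcal V$.
4. Take $x=B$, $v_\varepsilon=0$ and $f_\varepsilon=-1/\varepsilon$. By steps 1 and 2, $Z^\varepsilon_\varepsilon\in\mathcal V+O(\sqrt\varepsilon)$, so $B\in\mathcal V$.

Thus $\mathcal V\supset\mathcal R=\mathbb R^d$. ∎

## IV. Construction of the Controller

### A. Rescaled system

We need a contraction that is uniform on short time intervals. Define
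$$G_0=\{0\},\qquad G_1=\operatorname{span}D,\qquad G_2=G_1+CG_1+\operatorname{span}B,$$
$$G_j=G_{j-1}+CG_{j-1}+AG_{j-2}\quad(j\ge3).$$
By accessibility, $G_J=\mathbb R^d$ for some $J$. Let $Q_j$ be the orthogonal projector onto $E_j=G_j\cap G_{j-1}^\perp$, and set $\Delta_H=\sum_jH^{j/2}Q_j$ for $0<H\le1$. Then
$$|x|\le|\Delta_H^{-1}x|\le H^{-J/2}|x|.\tag{9}$$

The process $Z_s=\Delta_H^{-1}X_{t+Hs}$ solves (7) with input $y(t+Hs)$, a rescaled Wiener process, and coefficients
$$A_H=H\Delta_H^{-1}A\Delta_H,\quad B_H=H\Delta_H^{-1}B,\quad C_H=\sqrt H\Delta_H^{-1}C\Delta_H,\quad D_H=D.$$
Since $AG_j\subset G_{j+2}$ and $CG_j\subset G_{j+1}$, these coefficients are polynomials in $\sqrt H$. Their values at $H=0$ are
$$A_0=\sum Q_{j+2}AQ_j,\quad B_0=Q_2B,\quad C_0=\sum Q_{j+1}CQ_j,\quad D_0=D.$$
The limit system is accessible, because $E_1=\operatorname{span}D_0$, $E_2=C_0E_1+\operatorname{span}B_0$, and $E_j=C_0E_{j-1}+A_0E_{j-2}$ for $j\ge3$.

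If the noise is triangular, then $G_{2k}=G_{2k+1}=V_k$, so $E_j=\{0\}$ for odd $j$. In that case $C_0=0$, $|C_H|\le K\sqrt H$, and $(A_0,B_0)$ is controllable.

### B. Contraction on one block

Let $q$ be as in Theorem 1.

**Proposition 7.** *There are $M\ge1$ and $H_0>0$ with the following property. Let $H\le H_0$, and let $p$ be a probability density supported in $[0,1/M]$. For each $x$ there is an adapted $f$, supported in $[0,1]$ and depending measurably on $x$, with $\|f\|\le K|x|$, such that the rescaled system with $Z_0=x$ and input $p*f$ satisfies*
$$\mathbb E|Z_2|^q\le\begin{cases}KH|x|^q&\text{if }\alpha=1,\\ \frac12|x|^q&\text{if }\alpha=0.\end{cases}$$

*Proof.* Suppose $\alpha=1$. For large $M$, the matrix $R=\int e^{-sA_H}p(s)\,ds$ satisfies $|R-I|\le1/2$. For deterministic $f$,
$$\mathbb EZ_2=e^{2A_H}\Big(x+R\int_0^1e^{-sA_H}B_Hf_s\,ds\Big).$$
The controllability Gramian of $(A_H,B_H)$ is uniformly invertible for small $H$. We can therefore choose $f$, linear in $x$, such that $\mathbb EZ_2=0$ and $\|f\|\le K|x|$. Itô's isometry then gives $\mathbb E|Z_2|^2\le K|C_H|^2|x|^2\le KH|x|^2$.

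Suppose $\alpha=0$ and $|x|=1$. Apply Proposition 6 to the limit system on $[0,1]$, and let it evolve freely on $[1,2]$. This gives a bounded $f$ with $\mathbb E|Z_2|^{1/2}\le1/4$.

The variable $Z_2\in L^2(\Omega)$ depends continuously on the initial point, on the coefficients, and on the input in $L^2(\Omega\times[0,2])$. By continuity of translations, $p*f\to f$ in the latter space as $M\to\infty$, uniformly in $p$. The same $f$ therefore achieves the bound $1/2$ for all initial points near $x$, all small $H$ and all large $M$. We conclude by covering the unit sphere with finitely many such neighborhoods and using homogeneity. ∎

### C. Proof of Theorem 1(ii)

Since $(\lambda_n)$ is nondecreasing, $S_\alpha<\infty$ implies $\lambda_n\ge n^2/(K\log(n+1))$. We first use Lemma 4 to bring the medium to rest at time $T/2$.

Set $H_N=Mh_N$. By Lemma 5, $N^{-2}\le H_N\le K\log N/N$. A *block of level $N$* is an interval $[t,t+2H_N]$. On such a block, apply Proposition 7 with $x=\Delta_{H_N}^{-1}X_t$ and $p(s)=H_Np_N(H_Ns)$, and use the control
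$$U=w_N*f\big((\cdot-t)/H_N\big).$$
This control is adapted and produces the required input. Both the control and its output are supported in the block, so different blocks do not interfere. For large $N$,
$$\|U\|_{L^2(t,t+2H_N)}\le Ke^{3N}|\Delta_{H_N}^{-1}X_t|,\tag{10}$$
and the block multiplies $\mathbb E|\Delta_{H_N}^{-1}X|^q$ by at most $\exp(-\frac12\log^\alpha N)$.

Starting at time $T/2$, run $n_N=\lceil50N/\log^\alpha N\rceil$ blocks of level $N$, successively for $N=N_0,2N_0,4N_0,\dots$. The total duration $\sum_{N\ge N_0}2n_NH_N$ is less than $T/2$ for large $N_0$, by Lemma 5. Let $T'<T$ be the time at which the blocks accumulate.

By (9), level $N$ multiplies $\mathbb E|X|^q$ by at most $N^{2J}e^{-25N}\le e^{-20N}$. Hence $\mathbb E|X|^q\le Ke^{-10N}$ at the start of level $N$. Since $q\le2$, estimates (9) and (10) give
$$\mathbb E\|U\|^q\le K+K\sum_{N\ge N_0}n_N\,e^{3qN}N^{2J}e^{-10N}<\infty.$$
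The control, extended by zero after $T'$, is thus admissible. The corresponding solution $X$ is continuous and tends to zero in probability along the starting times of the levels, so $X_{T'}=0$. Finally, $y$ is the locally uniform sum of the outputs constructed above, and each of them vanishes after $T'$. Hence $y$ and $X$ vanish on $[T',\infty)$. ∎

## V. Obstruction Results

Throughout this section, the assumptions of Theorem 1 hold and $0<t_0<T$ is fixed. Stopping the control when its energy reaches $L^2$ does not change $X$ on the event $\{\int_0^TU^2<L^2\}$. These events exhaust $\Omega$ up to a null set, so we may assume $\int_0^TU^2\le L^2$ surely. Constants may now depend on $L$, $t_0$ and $T$.

Call $N$ *active* if $\lambda_{2N}\le N^3$, and set
$$\Lambda=\Lambda_N=\max(\lambda_{2N},N^{3/2}),\qquad\tau_N=\frac N{50\Lambda}.$$
A *step of level $N$* is an interval $[t,t+h]\subset[t_0,T]$ with $N$ active and $\tau_N/2\le h\le\tau_N$. Thus $N^{-2}/100\le h\le N^{-1/2}$. All estimates below are for large $N$ and are uniform over steps.

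### A. Predictability of the output

**Lemma 8.** *On a step of level $N$, the $\mathcal F_t$-measurable function $\hat y=y_0+g*(U\mathbf 1_{[0,t]})$ satisfies*
$$|y-\hat y|\le Ke^{-2N},\qquad|\hat y^{(i)}|\le K(2\Lambda)^i\quad(0\le i\le N).$$

*Proof.* For $2\le n\le N+1$, put $\beta_n=\lambda_n/\Lambda\le1$. Then
$$\frac1{1+s/\lambda_n}=\frac1{1+s/\Lambda}\Big(\beta_n+\frac{1-\beta_n}{1+s/\lambda_n}\Big),$$
and the bracket is the Laplace transform of a probability measure. Hence $g=\gamma*r$, where $\gamma(s)=\Lambda^Ns^{N-1}e^{-\Lambda s}/(N-1)!$ and $r$ is a probability density. Since $r$ contains the factor $n=1$, it is bounded by $\lambda_1$.

On $[0,h]$ we obtain $g\le\lambda_1(\Lambda h)^N/N!\le\lambda_1(e/50)^N$, which proves the first bound.

For $i\le N$, the derivative $\gamma^{(i)}$ is a measure of total variation at most $(2\Lambda)^i$. The function $r*(U\mathbf 1_{[0,t]})$ is continuous and bounded by $L\sqrt{\lambda_1}$. Together with (6) and $\Lambda\ge N^{3/2}$, this proves the second bound. ∎

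In the rest of this subsection and in the next, we condition on $\mathcal F_t$, assume that $x_0=X_t$ satisfies $|x_0|\ge e^{-N}$, and shift the step to $[0,h]$. The data $x_0$ and $\hat y$ are then deterministic, and $\mathbb P$, $\mathbb E$ denote conditional quantities.

Let $\hat X$ solve (4) from $x_0$ with input $\hat y$. Lemma 8 gives $\|X_{t+h}-\hat X_h\|_2\le Ke^{-2N}$, and therefore
$$\mathbb P\big(|X_{t+h}-\hat X_h|>e^{-N/2}|x_0|\big)\le Ke^{-N}.\tag{11}$$
Set $x=\mathbb E\hat X$, $z=Cx+D\hat y$ and $Y=\hat X-x$. Then
$$\dot x=Ax+B\hat y,\qquad dY=AY\,ds+(CY+z)\,dW,\qquad Y_0=0.$$

**Lemma 9.** *If $\varphi$ is a fixed linear function of $(x,\hat y)$ and $i\le d$, then*
$$\sup|\varphi^{(i)}|\le N^K\big(\|\varphi\|+e^{-N}|x_0|\big).\tag{12}$$
*Moreover, $|x_0|\le N^K(|x(h)|+\|z\|)$.*

*Proof.* Differentiating the equation for $x$ and using Lemma 8 gives $|\varphi^{(N)}|\le K(1+|x_0|)(2\Lambda)^N$. Let $Q$ be the Taylor polynomial of $\varphi$ of degree $N-1$ at $0$. For $j\le d$,
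$$|(\varphi-Q)^{(j)}|\le K(1+|x_0|)\Big(\frac Nh\Big)^j\Big(\frac{2e}{50}\Big)^N\le N^Ke^{-N}|x_0|,$$
because $2e/50<e^{-2}$ and $|x_0|\ge e^{-N}$. Applying (1) to the components of $Q$ proves (12).

If $D\ne0$, then $|\hat y|\le K(|x|+|z|)$, and we put $r=0$. If $D=0$, then $C$ does not vanish on $V_d$: otherwise $V_d=\mathcal R=\mathbb R^d$ and $C=0$. Let $r\in\{1,\dots,d\}$ be minimal with $CA^{r-1}B\ne0$. Then $z^{(r)}=CA^rx+CA^{r-1}B\hat y$.

In both cases $|\hat y|\le K(|x|+|z^{(r)}|)$. Gronwall's lemma, applied backward from $h$, gives $|x_0|\le K(|x(h)|+\sup|z^{(r)}|)$. We apply (12) to $z$ and absorb the term $N^Ke^{-N}|x_0|$. ∎

### B. Small-ball estimates

**Lemma 10.** *If $z\ne0$, then $\mathbb P(|\hat X_h|\le\delta\|z\|)\le K(\delta+h^6)$ for all $\delta>0$.*

*Proof.* By scaling, assume $\|z\|=1$. Choose a coordinate $i$ with $a=\|z_i\|\ge d^{-1/2}$, and set $e=z_i/a$. The Malliavin derivative $Y'$ of $Y$ in the direction $e$ solves
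$$dY'=AY'\,ds+CY'\,dW+(CY+z)e\,ds,\qquad Y'_0=0.$$
All moments of $Y$ and $Y'$ are bounded uniformly on $[0,h]$. Let $F$ and $F'$ be the $i$-th coordinates of $\hat X_h$ and $Y'_h$. Since $\int z_ie=a$ and $\int|e|\le\sqrt h$, we have $\|F'-a\|_{24}\le K\sqrt h$. The event $\mathcal B=\{F'<a/2\}$ therefore has probability at most $Kh^{12}$.

Choose a $C^1$ function $\psi$ with $|\psi|\le2\delta$ and $\mathbf 1_{[-\delta,\delta]}\le\psi'\le1$. Gaussian integration by parts [20, Sec. 1.2] gives
$$\mathbb E[\psi'(F)F']=\mathbb E\Big[\psi(F)\int_0^he\,dW\Big]\le2\delta.$$
It follows that $\frac a2\,\mathbb P(\{|F|\le\delta\}\setminus\mathcal B)\le2\delta+\mathbb E[|F'|\mathbf 1_{\mathcal B}]\le2\delta+Kh^6$. ∎

We can now bound how much the state can shrink during one step.

**Proposition 11.** *There are a constant $K_0$ and norms $\rho_N$ on $\mathbb R^d$, with $N^{-K_0}|\cdot|\le\rho_N\le2|\cdot|$, such that the following holds. For each step of level $N$, the loss $\ell=\log^+\big(\rho_N(X_t)/\rho_N(X_{t+h})\big)$ satisfies, on $\{|X_t|\ge e^{-N}\}$,*
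$$\mathbb P(\ell>K_0\log N\mid\mathcal F_t)\le N^{-2},\qquad\mathbb E[\min(\ell,K_0\log N)\mid\mathcal F_t]\le K\log^\alpha N.$$

*Proof.* *Step 1: a polynomial bound.* Put $b=|x(h)|+\|z\|$, which is positive by Lemma 9. If $|x(h)|\ge N^2\|z\|$, then $\|Y_h\|_2\le K\|z\|$ and Chebyshev's inequality give $\mathbb P(|\hat X_h|\le b/4)\le KN^{-4}$. Otherwise $\|z\|\ge b/(2N^2)$, and Lemma 10 with $\delta=N^{-3}$ gives $\mathbb P(|\hat X_h|\le b/(2N^5))\le KN^{-3}$. Combining these bounds with Lemma 9 and (11), we get
$$\mathbb P\big(|X_{t+h}|\le N^{-K}|x_0|\big)\le N^{-2}.\tag{13}$$
For $\alpha=1$, this proves the proposition with the Euclidean norm. From now on, $\alpha=0$.

*Step 2: a component whose input enters its noise.* If $D\ne0$, set $\Pi=I$, $v=\hat y$, $B'=B$ and $D'=D$.

If $D=0$, let $k\ge1$ be minimal with $CV_k\not\subset V_k$. Let $\Pi$ be the orthogonal projector onto $V_k^\perp$, and let $\mathbf e$ be a unit vector in $V_k\cap V_{k-1}^\perp$. Set $v=\langle\mathbf e,\hat X\rangle$, $B'=\Pi A\mathbf e$ and $D'=\Pi C\mathbf e$. Both $\Pi A$ and $\Pi C$ vanish on $V_{k-1}$, and $D'\neq0$.

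In either case, $\xi=\Pi\hat X$ solves
$$d\xi=(\Pi A\xi+B'v)\,ds+\Gamma\,dW,\qquad\Gamma=\Pi C\xi+D'v.$$
Since $|v|\le K(|\Gamma|+|\xi|)$, Itô's formula gives $\frac d{ds}\mathbb E|\xi|^2\ge\frac12\mathbb E|\Gamma|^2-K\mathbb E|\xi|^2$. Writing $\sigma=\|\xi_h\|_2$, we obtain
$$\sup_{s\le h}\mathbb E|\xi_s|^2+\mathbb E\|v\|^2\le K\sigma^2.\tag{14}$$
The same computation applies on any bounded interval and to any input of finite mean energy. Such an input thus cannot steer $X_0$ to zero if $\Pi X_0\ne0$, as claimed in Remark 3.

*Step 3: choice of the norm.* We claim that, for some constant $K_1$,
$$|x_0|+\|z\|\le N^{K_1}\sigma.\tag{15}$$
For $D\ne0$ this follows directly from (14).

For $D=0$, let $\Pi'$ be the orthogonal projector onto $V_{k-1}^\perp$. By (14) and Jensen's inequality, $\|\Pi'x\|\le K\sigma$. For $0\le i<k$, we have $(\Pi'x)^{(i)}=\Pi'A^ix$, since $\Pi'A^jB=0$ for $j\le k-2$.

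The matrices $\Pi'A^i$, $0\le i<k$, have no common kernel. Indeed, a vector outside $V_{k-1}$ is not annihilated by $\Pi'$, and $A^{k-j}$ maps $V_j\setminus V_{j-1}$ outside $V_{k-1}$ for $1\le j<k$. Therefore (12) gives $\sup|x|\le N^K(\sigma+e^{-N}|x_0|)$. Absorbing the last term and using $z=Cx$ proves (15).

Define $\rho_N(w)=|\Pi w|+N^{-K_1}|w|$. The first assertion of the proposition follows from (13), with $K_0$ large. Moreover, (14) and (15) give $\rho_N(x_0)\le K\sigma$.

*Step 4: the mean loss.* The chaos expansion of $Y$ is $\sum_{n\ge1}Y^{[n]}$, where
$$Y^{[1]}_s=\int_0^se^{(s-r)A}z(r)\,dW_r,\qquad Y^{[n+1]}_s=\int_0^se^{(s-r)A}CY^{[n]}_r\,dW_r.$$
Itô's isometry gives $\|Y_h^{[n]}\|_2\le K(K\sqrt h)^{n-1}\|z\|$. Fix an integer $m>4K_1+8$, and let $F=\Pi\big(x(h)+\sum_{n\le m}Y_h^{[n]}\big)$. By (15) and $h\le N^{-1/2}$,
$$\|\xi_h-F\|_2\le KN^{K_1-m/4}\sigma\le N^{-2}\sigma.$$
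In particular, some coordinate of $F$ has $L^2$ norm at least $\sigma/(2\sqrt d)$. By Chebyshev's inequality, (11) and (15), we have $|\Pi X_{t+h}-F|\le2\sigma/N$ outside an event of probability $KN^{-2}$. Applying (2) to that coordinate yields
$$\mathbb P(|\Pi X_{t+h}|\le\delta\sigma)\le K(\delta+N^{-1})^{1/m},\qquad\delta>0.$$
Since $\rho_N(x_0)\le K\sigma$, we deduce $\mathbb P(\ell>s)\le K(e^{-s/m}+N^{-1/m})$. The integral of this bound over $0\le s\le K_0\log N$ is at most $K$. ∎

### C. Proof of Theorem 1(i)

Assume $S_\alpha=\infty$. We first check that
$$\sum_{N\text{ active}}\frac{N\tau_N}{\log^\alpha N}=\infty.\tag{16}$$
Grouping the terms $2N\le n<4N$ of $S_\alpha$ shows that $\sum_NN^2/(\lambda_{2N}\log^\alpha N)$ diverges. The inactive $N$ contribute a finite amount to this sum. If $\Lambda_N=\lambda_{2N}$ for all large $N$, then (16) follows. Otherwise $\Lambda_N=N^{3/2}$ infinitely often, and the terms of (16) are unbounded.

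Choose $\eta\in(0,1]$ with $\eta K\le1/8$, where $K$ is the constant in Proposition 11. For each active $N\ge N_0$, in increasing order, list $\lfloor\eta N/\log^\alpha N\rfloor$ intervals of length $\tau_N$. By (16), their total length is infinite. Keep the shortest initial part of the list whose length is at least $T-t_0$. For large $N_0$, shrinking these intervals by a common factor in $[1/2,1]$ gives a partition of $[t_0,T]$ into steps.

Fix a level $N$, and let $t_i$ and $\ell_i$ be the starting times and losses of its steps. There are at most $N$ of them. Set
$$\ell_i^*=\min(\ell_i,K_0\log N)\,\mathbf 1_{\{|X_{t_i}|\ge e^{-N}\}}.$$
By Proposition 11, $\sum_i\mathbb E[\ell_i^*\mid\mathcal F_{t_i}]\le N/8$. The centered variables are martingale differences bounded by $K_0\log N$. Chebyshev's inequality therefore gives
$$\mathbb P\Big(\sum_i\ell_i^*>N/4\Big)\le K\frac{\log^2N}N.$$
Also, with probability at least $1-1/N$, no step has both $|X_{t_i}|\ge e^{-N}$ and $\ell_i>K_0\log N$.

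Exclude these two exceptional events, and suppose that $|X|\ge e^{-N/2}$ at the start of the level. By induction over the steps, at the end of each of them
$$|X|\ge\tfrac12\rho_N(X)\ge\tfrac12e^{-N/4}N^{-K_0}e^{-N/2}\ge e^{-N}.$$
The next level $N'$ is at least $2N$, so it starts with $|X|\ge e^{-N'/2}$, and the argument repeats. Consequently,
$$\mathbb P\big(X_T=0,\ |X_{t_0}|\ge e^{-N_0/2}\big)\le K\sum_{N\ge N_0}\frac{\log^2N}N.$$
The sum runs over powers of two, so it tends to zero as $N_0\to\infty$. Hence $\mathbb P(X_T=0,\ X_{t_0}\neq0)=0$. Letting $t_0$ range over the rationals in $(0,T)$ and using the continuity of $X$ completes the proof. ∎

### D. Proof of Corollary 2

For the heat equation $\lambda_n\sim\pi^2n^2$, so $S_0=S_1=\infty$. Suppose that $\mathbb P(X_T=0)>0$. Then $X_0\in\mathcal R$, and Theorem 1(i), applied on $\mathcal R$, forces $D=0$ and $C\mathcal R=\{0\}$. In that case $\mathcal R=V_d$.

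Conversely, under the stated conditions the system on $V_d$ is deterministic and controllable. Apply Lemma 4, followed by one short block. The case $\alpha=1$ of Proposition 7 does not use $C\neq0$, and its proof gives $Z_2=0$ when $C=0$. ∎

## VI. Examples

*The example of [1].* It has $d=1$, $A=B=2$, $C=1$, $D=0.5$ and $X_0=1$. By Corollary 2, $X_T\ne0$ almost surely, for every $T$ and every admissible control. The same holds for $dX=y\,dt+X\,dW$ with $X_0\neq0$. Yet both SDEs can be steered to zero almost surely when $y$ is chosen directly: take for $y$ the output given by Theorem 1(ii) with $\lambda_n=n^3$. The obstruction therefore comes from the interconnection.

*A medium between the two thresholds.* For $\lambda_n=n^2\log(n+1)$, we have $S_1<\infty$ and $S_0=\infty$. Through this medium, $dX=y\,dt+X\,dW$ is null controllable with finite mean energy. For any $D\ne0$, the equation $dX=y\,dt+(X+Dy)\,dW$ reaches zero from $X_0\ne0$ with probability zero.

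*Inhomogeneous rods.* Replace (3) by $\mu u_t=u_{xx}+c\mu u$, where the heat capacity $\mu$ is a finite atomless measure on $[0,1]$. By the theory of strings [21], the transfer function from $U$ to $u(\cdot,0)$ is the reciprocal of an entire function of order at most $1/2$. Its zeros are $c-\nu_n$, where $\nu_n$ are the Neumann eigenvalues. Hadamard's theorem and the shift of Section II-B give the form (5) with $\lambda_n=1+\nu_n$. For $H^1$ initial data, $\sum|a_n|<\infty$ because evaluation at $0$ is bounded on the form domain.

If $\mu$ has a density bounded above and below by positive constants, then $\nu_n\asymp n^2$ by the min–max principle, and Theorem 1(i) applies. If $\mu$ is the middle-third Cantor measure, then $\nu_n\asymp n^{\log6/\log2}$ [22]. The exponent exceeds $2$, so both series converge. Every SDE covered by Theorem 1 can then be brought to rest almost surely, in any time, through this rod.

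## VII. Conclusion and Perspectives

For accessible linear SDEs with one input, one Wiener process and nontrivial multiplicative noise, we have determined exactly which media of the form (5) allow null controllability. The criterion is $\sum n/(\lambda_n\log n)<\infty$ for triangular noise and $\sum n/\lambda_n<\infty$ otherwise. When it fails, zero cannot be reached from a nonzero state even with small probability, and this is always the case for the heat cascade of [1]. We have not treated several Wiener processes, or couplings at an interior point of the rod, where the transfer function has zeros. For non-triangular noise, the best moment of the control energy also remains to be found.
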